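# Fast Rates for Batch Bayesian Optimization using the Acquisition Weighted Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

We improve the regret guarantee of LAW, the batch acquisition method of Oh, Bondesan, Gavves and Welling. For $T$ batches of size $B$ on a finite space $\mathcal X$, their bound on the average batch regret has a leading term of order $W\sqrt{\log(|\mathcal X|TB)\,\gamma_{TB}/(TB)}$. Here $\gamma$ is the maximum information gain and $W$ is the ratio of the extreme weights. We equip LAW with a monotone confidence bound and prove, in the same model, the rate $\gamma_{TB}/(TB)$. This holds up to logarithms and one separation parameter of the kernel. For the position kernel on permutations, that parameter does not depend on the number of items. The factor $W$ becomes an additive cost of $\log_2W$ rounds, which we show to be impossible with GP-UCB. We also sharpen the guarantee for the unmodified method, give a lower bound that matches up to logarithms, and prove a benefit of weighting over pure diversity.

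## 1 Introduction

Scheduling, routing and layout problems ask for the best ordering of a set of items, and trying one ordering can take a long simulation. Bayesian optimization (BO) saves evaluations by fitting a Gaussian process to the objective. Batch BO also saves time by running several evaluations at once.

Oh et al. [OBGW22] designed LAW for this setting. It builds each batch greedily from a determinantal point process whose kernel is weighted by acquisition values. Their main theorem gives the square-root rate that is standard in BO, multiplied by the weight ratio $W$. The theorem thus favors constant weights, against the evidence of their experiments. Its exploration coefficient also grows with $\log|\mathcal X|$, which is large on permutations. Later guarantees for general kernels on finite spaces keep the square-root rate (Sec. 4).

In this work we show that the square root can be removed. When distinct points have well-separated features, a Gaussian process has few near-maximizers, however large the space is. A small posterior error then rarely changes which point looks best, so the regret scales with the posterior variance instead of the standard deviation. The same fact gives a confidence bound at the unknown maximizer without a union bound over the space. Making this bound decrease over rounds removes $W$ from the rate.

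## 2 Preliminaries

We write $[B]=\{1,\dots,B\}$, and $c,C$ denote positive universal constants. We maximize while [OBGW22] minimizes. The two are equivalent because the prior is symmetric.

### 2.1 Batch Bayesian Optimization

The model is that of [OBGW22]. The space $\mathcal X$ is finite, $f\sim\mathcal{GP}(0,K)$ with $K(x,x)\le1$, and evaluations carry independent $\mathcal N(0,\sigma^2)$ noise with $\sigma>0$. Round $t$ evaluates $x_{t,1},\dots,x_{t,B}$.

Let $\mu_t$ and $\sigma_t^2$ be the posterior mean and variance given the data $\mathcal D_t$ of the first $t$ rounds. Let $\sigma^2_{t-1,b}$ be the variance after adding noisy evaluations at $x_{t,1},\dots,x_{t,b-1}$ to $\mathcal D_{t-1}$. It does not depend on their values, and $\sigma_t\le\sigma_{t-1,b}\le\sigma_{t-1}$.

With $x^*$ a maximizer of $f$ and $r_{t,b}=f(x^*)-f(x_{t,b})$, the batch cumulative regret and the simple regret are
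$$R_T^{(B)}=\sum_{t=1}^T\min_{b\in[B]}r_{t,b},\qquad S_T^{(B)}=\min_{t\le T,\,b\le B}r_{t,b}\le \frac{R_T^{(B)}}T .$$
The maximum information gain is $\gamma_n=\max_X\frac12\log\det(I+\sigma^{-2}K(X,X))$, over sequences $X$ of $n$ points with repetitions allowed. We abbreviate
$$\Gamma=\frac{2}{\log(1+\sigma^{-2})}\cdot\frac{\gamma_{TB}}{B}.$$

### 2.2 Determinantal Point Processes with Acquisition Weights

A weight function $w$ is positive and nondecreasing, and $W=\sup w/\inf w$. Given acquisition functions $a_t$ computed from $\mathcal D_{t-1}$, LAW selects
$$x_{t,1}\in\arg\max_x a_t(x),\qquad x_{t,b}\in\arg\max_x\ w(a_t(x))\,\sigma_{t-1,b}(x)\quad(b\ge2).\tag{1}$$
The second rule is the greedy step for the determinant of the weighted posterior kernel. For the acquisition functions GP-UCB [SKKS10] and EST [WZJ16], Theorem 3.6 of [OBGW22] states that with probability at least $1-\delta$,
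$$R_T^{(B)}\le\eta_T\big(1+W\sqrt{18\,T\Gamma}\big).\tag{2}$$
For GP-UCB, $a_t=\mu_{t-1}+\sqrt{\beta_t}\,\sigma_{t-1}$ and $\eta_T=2\sqrt{\beta_T}$, where $\beta_t=2\log\big(|\mathcal X|\pi^2((t-1)B+1)^2/(6\delta)\big)$.

## 3 Method

We keep rule (1) and supply a new acquisition function in Subsec. 3.1. Subsec. 3.2 contains the regret bounds, and Subsec. 3.3 applies them to permutations.

### 3.1 Batch Acquisition using a Monotone Confidence Bound

**Definition 3.1 (Separation).** Let
$$M=\mathbb E\max_xf(x),\qquad\kappa=\min_{x\ne y}\operatorname{Var}(f(x)-f(y)),$$
and let $\Lambda$ be any number with $\Lambda\ge2M/\kappa$.

Points whose values agree almost surely can be merged. We therefore assume $\kappa>0$ and $|\mathcal X|\ge2$ without loss of generality. Since $M\le\sqrt{2\log|\mathcal X|}$, the choice $\Lambda=2\sqrt{2\log|\mathcal X|}/\kappa$ is always valid.

**Definition 3.2 (Monotone confidence bound).** For $\delta\in(0,1)$, put $\ell_t=\log(4Bt(t+1)/\delta)$, $\lambda_j=2^j\Lambda$ and
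$$c_t(s)=\min\Big\{s\sqrt{2(\ell_t+\log|\mathcal X|)},\ \inf_{j=1,2,\dots}\Big(\tfrac52\lambda_js^2+\frac{3(\ell_t+j)}{\lambda_j}\Big)\Big\}.$$
LAW-MCB is rule (1) with
$$a_t(x)=\min_{1\le i\le t}\big\{\mu_{i-1}(x)+c_i(\sigma_{i-1}(x))\big\}.$$

This function is designed to dominate $f$ at $x^*$, and it may fall below $f$ elsewhere. The running minimum is cheap, since all past means and variances at $x$ are partial sums from one triangular solve with the current Cholesky factor.

### 3.2 Regret Analysis

Let $\operatorname{osc}(f)=\max f-\min f$. It bounds the regret of any query and has mean $2M$. Our main result is the following.

**Theorem 3.3.** *For every $B\ge1$ and every weight function with $W<\infty$, LAW-MCB satisfies, with probability at least $1-\delta$ and for all $T$,*
$$R_T^{(B)}\le(1+\log_2W)\operatorname{osc}(f)+C\min\Big\{\sqrt{(\ell_T+\log|\mathcal X|)T\Gamma},\ \ \Lambda\Gamma+\sqrt{\ell_TT\Gamma},\ \ \frac{\ell_T\Lambda\Gamma}{\delta}\Big\}.\tag{3}$$
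*If it is run with $\delta=(2T)^{-2}$, then*
$$\mathbb E R_T^{(B)}\le2M(2+\log_2W)+C\Lambda\Gamma\log^2(2TB).\tag{4}$$

*Proof.* Given in Supp. A.3.

**Remark 3.4.** The first term of the minimum is the rate in (2) without $W$. The second also removes $\log|\mathcal X|$ from the coefficient of $\sqrt T$. The third term and (4) remove $\sqrt T$ itself and gain a factor $B$ from the batch, in place of $\sqrt B$. The bounds also hold with $\log_2W$ replaced by $0$ and $\Gamma$ by $W^2\Gamma$, so the order of (2) is retained in every regime.

The original acquisition functions also admit a fast rate.

**Theorem 3.5.** *Let $B\ge2$ and allow $W=\infty$. Suppose that with probability at least $1-\delta$ we have $r_{t,1}\le\eta\,\sigma_{t-1}(x_{t,1})$ for all $t\le T$. Put $\Psi(V)=\min\{\eta\sqrt{TV},\,2\eta^2\Lambda V/\delta\}$. Then with probability at least $1-2\delta$, LAW satisfies*
$$R_T^{(B)}\le\min\big\{\eta+\Psi(2W^2\Gamma),\ \ 3\eta\gamma_{TB}+\Psi(2\Gamma)\big\}.$$

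*Proof.* Given in Supp. A.4.

The hypothesis is the one from which (2) is derived. It holds with $\eta=\eta_T$ for GP-UCB [SKKS10], and for EST when its estimate of the optimum is at least $\max f$ [WZJ16]. In particular, vanishing regret does not require a bounded weight ratio. Over short horizons, however, GP-UCB does pay for $W$.

**Proposition 3.6.** *Fix $\delta$. For each large $T$ there are a problem and a weight function with $|\mathcal X|=W=T$, $B=T^2$, $\sigma=1$, $\kappa\ge2/7$ and $\Gamma=O(\log T/T)$ on which LAW with GP-UCB has $R_T^{(B)}\ge cT\sqrt{\log T}$, with probability tending to one.*

*Proof.* Given in Supp. B.1.

**Remark 3.7.** Deleting $W$ from (2) would give the false bound $O(\log T)$ on this problem. With the same weight function, LAW-MCB has expected regret $O(\log^{3/2}T)$ by (4).

For moderate $W$, the posterior mean gives the fast rate with no tuning and no additional logarithm.

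**Theorem 3.8.** *For $B\ge2$ and $a_t=\mu_{t-1}$, LAW satisfies $\mathbb E R_T^{(B)}\le M+4W^2\Lambda\Gamma$.*

*Proof.* Given in Supp. A.5.

**Theorem 3.9.** *For every integer $d\ge1$ and $v\in(0,1]$, there is a kernel with $d/8\le\log|\mathcal X|\le d$ and $v\le\kappa\le4v$ such that the following holds with $\Lambda=2M/\kappa$. For all $\sigma\ge1$, $T\ge1$ and $B\le e^{cd}$, every batch algorithm has*
$$\mathbb E R_T^{(B)}\ge\frac{c\,(M+\Lambda\Gamma)}{\log(2+y)},\qquad y=\frac{vTB}{d\sigma^2}.$$

*Proof.* Given in Supp. B.2.

**Remark 3.10.** For bounded $W$, Theorem 3.8 is therefore optimal in the worst case up to one logarithm, and up to a constant when $y\le1$. At $y=1$ the lower bound has order $\sqrt{T\Gamma\log|\mathcal X|}$. Some additional parameter such as $\kappa$ is thus necessary for improving the square-root rate.

Oh et al. note that their bound shows no drawback of using diversity alone. One appears when every query is counted.

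**Theorem 3.11.** *Let $B\ge2$.*

*(a) Run LAW-MCB with the step weights $w_t(a)=\mathbf 1\{a\ge\theta_t\}$, where*
$$\theta_t=\max_{1\le i\le t}\max_x\big\{\mu_{i-1}(x)-\sqrt{2\ell_i}\,\sigma_{i-1}(x)\big\},$$
*and break ties in favor of weight one. Then (3) and (4) hold for $\sum_{t\le T}\max_br_{t,b}$, with $\log_2W$ replaced by $0$.*

*(b) If $K(\mathcal X,\mathcal X)$ is invertible and $W<\infty$, in particular if $w$ is constant, then LAW with any acquisition function has $\liminf_{T}\frac1T\sum_{t\le T}\sum_br_{t,b}>0$ almost surely.*

*Proof.* Given in Supp. A.6.

**Remark 3.12.** In (a), with $\delta=(2T)^{-2}$, the expected regret summed over all $TB$ queries is at most
$$4BM+\frac{C\Lambda\gamma_{TB}\log^2(2TB)}{\log(1+\sigma^{-2})}.$$
Every algorithm pays $BM$ for its first batch.

### 3.3 Position Kernel

On the permutations of $N\ge2$ items, the position kernel is $K(\pi,\pi')=\rho^{\sum_i|\pi^{-1}(i)-\pi'^{-1}(i)|}$ with $\rho\in(0,1)$.

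**Corollary 3.13.** *For the position kernel one may take $\Lambda=\sqrt{2\log N!}/(1-\rho^2)$. In particular, under the conditions of Theorem 3.8,*
$$\mathbb E S_T^{(B)}\le\frac{\mathbb E R_T^{(B)}}T\le\sqrt{2\log N!}\,\Big(\frac1T+\frac4{1-\rho^2}\cdot\frac{W^2\Gamma}T\Big).$$

*Proof.* Distinct permutations differ in the positions of at least two items, and an adjacent swap has exponent exactly $2$. Hence $\kappa=2(1-\rho^2)$. ∎

**Remark 3.14.** The corresponding term of (2) is $\sqrt{W^2\Gamma/T}$, and (2) is informative only when this is below one. For fixed $\rho$, the corollary squares it, uniformly in $N$, $T$, $B$ and $\sigma$.

**Remark 3.15.** The normalized Kendall kernel has rank at most $m=\binom N2$ and $\kappa=4/m$, so $\gamma_T\le\frac m2\log(1+T/\sigma^2)$. For $B=1$ and fixed $\sigma$, (4) gives expected regret $O(N^{9/2}\sqrt{\log N}\log^3(2T))$. The bound of [DBDK22] for this kernel grows as $\sqrt T$.

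## 4 Related work

Pure exploration [CBRV13], determinantal batches [KDK16, NMK22] and the randomized kriging believer [STT26] have simple regret bounds of order $\sqrt{\gamma_{TB}/(TB)}$ up to logarithms. For sequential BO on finite spaces, Thompson sampling [RV14] and recent variants of GP-UCB [TIK23, Zhe26] have Bayesian regret $O(\sqrt{T\gamma_T\log|\mathcal X|})$. Localization gives $\tilde O(\sqrt T)$ for smooth kernels on a cube [Iwa25, Zhe26]. The $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound of [MS26] concerns the worst function in an RKHS ball and does not apply to our model. In the RKHS setting, Takeno and Iwazaki [TI26] make the cost of batching additive. We use their splitting of rounds at variance $\sigma^2/B$ in Theorem 3.5.

The closest fast rates are those of Lai [Lai87] and Atsidakou et al. [AKK+23], who integrate a gap-dependent bound over the prior. We follow that strategy, and we use the gap argument of [DHK08]. Their explicit constants require independent arms. For correlated arms, [AKK+23] leaves the expected inverse of the clipped gap unevaluated and takes a union bound over arms. Our bounds are explicit for every kernel and cover batches.

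Anti-concentration of the gap of a Gaussian process appears in [BDGR22] and in sharp form in [Ota26]. The number of near-maximizers is studied in [NOC]. We claim no priority for estimates of this type, and we derive the version we need from Vitale's inequality [Vit96]. Our contribution there is the resulting confidence bound at the maximizer (Lemma A.2). Its exponential weights are related to localized PAC-Bayes bounds [Cat07] and to variance bonuses [OD21].

Intersecting confidence bounds over time is a known device [GCHK13], which we use here to control the weights. The step weight is a nested version of the relevant region of [CBRV13]. The proof of Theorem 3.8 uses softmax smoothing and Gaussian integration by parts as in [Cha05].

## 5 Conclusion

Up to logarithms and the separation $\kappa$, LAW can achieve average regret $\gamma_{TB}/(TB)$. With a monotone acquisition function, strong weighting costs only $\log_2W$ additional rounds. Step weights extend the guarantee to the worst point of every batch.

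### 5.1 Limitations

The results are theoretical, and the constants are not optimized. Like (2), they assume a known prior and exact maximization in (1). The fast rate improves on the square-root rate only once $\Gamma/T$ is below roughly $\kappa^2$. We do not improve the known bounds on $\gamma_{TB}$, which can be very large for the position kernel. Logarithmic gaps remain between our upper and lower bounds.

## References

- [AKK+23] A. Atsidakou, B. Kveton, S. Katariya, C. Caramanis, S. Sanghavi. Finite-time logarithmic Bayes regret upper bounds. NeurIPS, 2023.
- [BDGR22] A. Block, Y. Dagan, N. Golowich, A. Rakhlin. Smoothed online learning is as easy as statistical learning. COLT, 2022.
- [Cat07] O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.
- [CBRV13] E. Contal, D. Buffoni, A. Robicquet, N. Vayatis. Parallel Gaussian process optimization with upper confidence bound and pure exploration. ECML PKDD, 2013.
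- [Cha05] S. Chatterjee. An error bound in the Sudakov–Fernique inequality. Preprint, 2005.
- [DBDK22] A. Deshwal, S. Belakaria, J. R. Doppa, D. H. Kim. Bayesian optimization over permutation spaces. AAAI, 2022.
- [DHK08] V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.
- [GCHK13] A. Gotovos, N. Casati, G. Hitz, A. Krause. Active learning for level set estimation. IJCAI, 2013.
- [Iwa25] S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. NeurIPS, 2025.
- [KDK16] T. Kathuria, A. Deshpande, P. Kohli. Batched Gaussian process bandit optimization via determinantal point processes. NeurIPS, 2016.
- [Lai87] T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.* 15, 1987.
- [MS26] C. Ma, J. Scarlett. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
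- [NMK22] E. Nava, M. Mutný, A. Krause. Diversified sampling for batched Bayesian optimization with determinantal point processes. AISTATS, 2022.
- [NOC] Near-optimal clusters in dependent Gaussian vectors. arXiv:2612.44832.
- [OBGW22] C. Oh, R. Bondesan, E. Gavves, M. Welling. Batch Bayesian optimization on permutations using the acquisition weighted kernel. NeurIPS, 2022. arXiv:2102.13382.
- [OD21] B. O'Donoghue. Variational Bayesian reinforcement learning with regret bounds. NeurIPS, 2021.
- [Ota26] H. Ota. Sharp bounds for near-maximizers of Gaussian processes. arXiv:2611.16233.
- [RV14] D. Russo, B. Van Roy. Learning to optimize via posterior sampling. *Math. Oper. Res.* 39, 2014.
- [SKKS10] N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. ICML, 2010.
- [STT26] S. Sugiura, I. Takeuchi, S. Takeno. Randomized kriging believer for parallel Bayesian optimization with regret bounds. arXiv:2603.01470.
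- [TI26] S. Takeno, S. Iwazaki. Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492.
- [TIK23] S. Takeno, Y. Inatsu, M. Karasuyama. Randomized Gaussian process upper confidence bound with tighter Bayesian regret bounds. ICML, 2023.
- [Vit96] R. A. Vitale. The Wills functional and Gaussian processes. *Ann. Probab.* 24, 1996.
- [WZJ16] Z. Wang, B. Zhou, S. Jegelka. Optimization as estimation with Gaussian processes in bandit settings. AISTATS, 2016.
- [Zhe26] Y. Zheng. Posterior-width UCB: nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358.

# Supplementary Material

## A Regret Analysis

Write $s_t=\sigma_{t-1}(x_{t,1})$, and let $\Delta$ be the gap between the two largest values of $f$. Every $r_{t,b}$ is either $0$ or at least $\Delta$. By [SKKS10, Lemmas 5.3 and 5.4], every sequence of queries satisfies
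$$\sum_{t\le T,\,b\le B}\log\big(1+\sigma^{-2}\sigma^2_{t-1,b}(x_{t,b})\big)\le2\gamma_{TB},\qquad\sum_{t\le T,\,b\le B}\sigma^2_{t-1,b}(x_{t,b})\le B\Gamma.\tag{5}$$

The proof of the main theorem has three steps.

1. Count near-maximizers, and deduce a confidence bound at $x^*$ (A.1).
2. Bound the sum of $s_t^2$ outside a few rounds, independently of $W$ (A.2).
3. Use the gap to bound the regret by this sum (A.3).

### A.1 Near-maximizers and the error at the maximizer

We use Vitale's inequality [Vit96]: every centered Gaussian vector $(g_x)$ satisfies
$$\mathbb E\exp\max_x\big(g_x-\tfrac12\operatorname{Var}g_x\big)\le\exp\mathbb E\max_xg_x .$$

**Lemma A.1.** *For $u\ge0$, we have $\mathbb E\,|\{x:f(x)\ge f(x^*)-u\}|\le e^{\Lambda u}$. Consequently,*
$$P(\Delta\le u)\le\tfrac32\Lambda u,\qquad\mathbb E\sum_xe^{\lambda(f(x)-f(x^*))}\le2\quad\text{for }\lambda\ge2\Lambda.\tag{6}$$

*Proof.* Fix $h>2u/\kappa$. Let $F_x$ be the set of $g\in\mathbb R^{\mathcal X}$ for which $x$ is the unique maximizer of $y\mapsto g(y)-\frac h2K(y,y)$. These sets are disjoint. We have
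$$f(y)+hK(x,y)-\tfrac h2K(y,y)=f(y)-\tfrac h2\operatorname{Var}(f(x)-f(y))+\tfrac h2K(x,x).$$
Since $h\kappa/2>u$, the event $f(x)\ge f(x^*)-u$ implies $f+hK(x,\cdot)\in F_x$. The Gaussian change of measure gives
$$P\big(f+hK(x,\cdot)\in F_x\big)=\mathbb E\big[\mathbf 1\{f\in F_x\}\,e^{hf(x)-h^2K(x,x)/2}\big].$$
By disjointness and Vitale's inequality, the sum over $x$ is at most $e^{hM}$. Letting $h\downarrow2u/\kappa$ proves the first claim.

The count is at least one, and at least two when $\Delta\le u$. Hence $P(\Delta\le u)\le\min\{1,e^{\Lambda u}-1\}\le\Lambda u/\log2$. The expected sum in (6) is at most $\int_0^\infty\lambda e^{-\lambda u}e^{\Lambda u}du=\lambda/(\lambda-\Lambda)\le2$. ∎

**Lemma A.2.** *For any algorithm, $t\ge0$, $\lambda\ge2\Lambda$ and $z>0$,*
$$P\Big(f(x^*)>\mu_t(x^*)+\tfrac52\lambda\sigma_t^2(x^*)+\frac{3z}\lambda\Big)\le2^{1/3}e^{-z}.$$

*Proof.* Put $\varepsilon=f-\mu_t$ and $v=\sigma_t^2$. Given $\mathcal D_t$, we have $\varepsilon(x)\sim\mathcal N(0,v(x))$. Define the $\mathcal D_t$-measurable probability vector $q(x)=Q^{-1}e^{\lambda\mu_t(x)-\lambda^2v(x)/2}$, where $Q$ normalizes, and let
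$$A_1=\sum_xq(x)e^{2\lambda\varepsilon(x)-2\lambda^2v(x)},\quad A_2=\sum_xq(x)e^{-\lambda\varepsilon(x)-\lambda^2v(x)/2},\quad Z=\sum_xe^{\lambda(f(x)-f(x^*))}.$$
Then $\mathbb EA_1=\mathbb EA_2=1$, and $\mathbb EZ\le2$ by (6). By Cauchy–Schwarz,
$$1\le A_2\sum_xq(x)e^{\lambda\varepsilon(x)+\lambda^2v(x)/2}=A_2Z\,e^{\lambda f(x^*)}/Q.$$
Let $Y=\exp(\lambda\varepsilon(x^*)-\frac52\lambda^2v(x^*))$. Keeping only the term $x^*$ in $A_1$ gives $A_1\ge Ye^{\lambda f(x^*)}/Q$. Therefore $Y\le A_1A_2Z$, and Hölder's inequality gives $\mathbb EY^{1/3}\le2^{1/3}$. The event in the lemma is $\{Y^{1/3}>e^z\}$, so Markov's inequality finishes the proof. ∎

### A.2 Posterior variances under LAW

Part (a) below is the argument of [OBGW22]. Parts (b) and (c) use the monotonicity of $w$ in addition.

**Lemma A.3.** *Every run of LAW has the following properties.*

*(a) If $B\ge2$, then $\sum_{t=1}^T\max_x\sigma_t^2(x)\le2W^2\Gamma$.*

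*(b) If $a_{t+1}\le a_t$ pointwise for all $t$, there is a set $I\subset[T]$ omitting at most $1+\log_2W$ rounds with $\sum_{t\in I}s_t^2\le8\Gamma$.*

*(c) $\sum_{t=1}^T\log(1+Bs_t^2/\sigma^2)\le2\gamma_{TB}$, even if $W=\infty$.*

*Proof.* For $b\ge2$ and all $x$, rule (1) gives
$$w(a_t(x))\,\sigma_t(x)\le w(a_t(x))\,\sigma_{t-1,b}(x)\le w(a_t(x_{t,b}))\,\sigma_{t-1,b}(x_{t,b}).\tag{7}$$

(a) By (7), $\max_x\sigma_t^2(x)\le W^2\sigma^2_{t-1,b}(x_{t,b})$. Average over $b=2,\dots,B$, sum over $t$, and use (5) with $B/(B-1)\le2$.

(b) For $B=1$, this follows from (5). Otherwise let $m_t=w(a_t(x_{t,1}))=\max_xw(a_t(x))$. This sequence is nonincreasing and lies between $\inf w$ and $\sup w$. So $m_t<m_{t-1}/2$ occurs at most $\log_2W$ times. Let $I=\{2\le t\le T:m_t\ge m_{t-1}/2\}$.

Apply (7) at $x=x_{t+1,1}$, where $w(a_t(x))\ge w(a_{t+1}(x))=m_{t+1}$. This gives
$$m_{t+1}s_{t+1}\le m_t\,\sigma_{t-1,b}(x_{t,b}).$$
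Thus $s_{t+1}^2\le4\sigma^2_{t-1,b}(x_{t,b})$ whenever $t+1\in I$. Average and sum as in (a).

(c) Fix $t$, and put $u_b=\sigma^2_{t-1,b}(x_{t,1})$ and $v_b=\sigma^2_{t-1,b}(x_{t,b})$. Since $x_{t,1}$ has the largest weight, $v_b\ge u_b$ for every $b$. Let $P_b=\prod_{i\le b}(1+v_i/\sigma^2)$, with $P_0=1$. The variance update and Cauchy–Schwarz give
$$u_{b+1}\ge u_b-\frac{u_bv_b}{\sigma^2+v_b}=\frac{u_b}{1+v_b/\sigma^2}.$$
Hence $P_{b-1}u_b\ge s_t^2$, and $P_b-P_{b-1}=P_{b-1}v_b/\sigma^2\ge s_t^2/\sigma^2$. So $P_B\ge1+Bs_t^2/\sigma^2$. Take logarithms, sum over $t$ and use (5). ∎

### A.3 Proof of Theorem 3.3

Let $z_t$ maximize $\mu_{t-1}-\sqrt{2\ell_t}\,\sigma_{t-1}$. Let $\mathcal E$ be the event that:

- **(E1)** $f(x^*)\le\mu_{t-1}(x^*)+c_t(\sigma_{t-1}(x^*))$ for all $t$;
- **(E2)** $f(x)\ge\mu_{t-1}(x)-\sqrt{2\ell_t}\,\sigma_{t-1}(x)$ for all $t$ and all $x\in\{z_t,x_{t,1},\dots,x_{t,B}\}$;
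- **(E3)** $\Delta>\delta/(6\Lambda)$.

**Lemma A.4.** *For any batch algorithm, $P(\mathcal E)\ge1-\delta$.*

*Proof.* Fix $t$. By a union bound over $\mathcal X$, the first term of $c_t$ violates (E1) with probability at most $e^{-\ell_t}$. By Lemma A.2, the second term does so with probability at most $\sum_{j\ge1}2^{1/3}e^{-\ell_t-j}\le e^{-\ell_t}$.

The points in (E2) are chosen before round $t$ is observed. So (E2) fails at $t$ with probability at most $\frac{B+1}2e^{-\ell_t}\le Be^{-\ell_t}$.

These probabilities sum to at most $3B\sum_te^{-\ell_t}=3\delta/4$. By (6), (E3) fails with probability at most $\delta/4$. ∎

Put $\psi_t(s)=c_t(s)+\sqrt{2\ell_t}\,s$, which is nondecreasing in $s$ and in $t$.

**Lemma A.5.** *Fix $T$ and let $\ell=\ell_T$. There is a nonnegative function $L$ of $\Delta$ with $\mathbb EL\le C\ell^2\Lambda$ and the following property. Suppose that (E3) holds, $I\subset[T]$ and $V>0$. Suppose that numbers $r_t\in\{0\}\cup[\Delta,\infty)$ and $h_t\ge0$ satisfy $r_t\le2\psi_T(h_t)$ for $t\in I$, and $\sum_{t\in I}h_t^2\le V$. Then $\sum_{t\in I}r_t\le LV$, and*
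$$\sum_{t\in I}r_t\le C\min\Big\{\sqrt{(\ell+\log|\mathcal X|)TV},\ \Lambda V+\sqrt{\ell TV},\ \frac{\ell\Lambda V}\delta\Big\}.$$

*Proof.* The first term of the minimum follows from $\psi_T(s)\le2s\sqrt{2(\ell+\log|\mathcal X|)}$ and Cauchy–Schwarz.

Let $J=\lceil\log_2(1024\ell/\delta)\rceil$ and $u_j=128\ell/\lambda_j$. Since $\ell\ge\log(8/\delta)>2$, we have $J\le8+\log_2\ell+\ell/\log2\le7\ell$. Using $\sqrt{2\ell}\,s\le\lambda_js^2/2+\ell/\lambda_j$, we obtain for $j\le J$
$$r_t\le6\lambda_jh_t^2+\frac{8(\ell+j)}{\lambda_j}\le6\lambda_jh_t^2+\frac{u_j}2.\tag{8}$$
If $\Delta>u_j$, then either $r_t=0$ or $u_j<r_t$. In both cases (8) gives $r_t\le12\lambda_jh_t^2$.

Let $j_*$ be the least $j\ge1$ with $\Delta>u_j$, and put $L=12\lambda_{j_*}\mathbf 1\{j_*\le J\}$. Since $u_J\le\delta/(8\Lambda)$, (E3) implies $j_*\le J$. Hence
$$\sum_{t\in I}r_t\le LV\le12\lambda_JV\le C\ell\Lambda V/\delta.\tag{9}$$
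By (6),
$$\frac{\mathbb EL}{12}\le\lambda_1+\sum_{j=2}^J\lambda_jP(\Delta\le u_{j-1})\le2\Lambda+384\,\ell J\Lambda\le C\ell^2\Lambda.$$

Finally, $\sum_{t\in I}r_t\le12\lambda_jV+64\ell T/\lambda_j$ for every $j\ge1$. This follows from (8) when $j\le J$ and from (9) when $j>J$. Choose the least $j$ with $\lambda_j\ge\sqrt{\ell T/V}$. Then $\lambda_j\le2\Lambda+2\sqrt{\ell T/V}$, which gives the middle term. ∎

*Proof of Theorem 3.3.* On $\mathcal E$, (E1) gives $f(x^*)\le a_t(x^*)\le a_t(x_{t,1})$. With (E2),
$$r_{t,1}\le\mu_{t-1}(x_{t,1})+c_t(s_t)-f(x_{t,1})\le\psi_t(s_t).$$
Take $I$ from Lemma A.3(b), and apply Lemma A.5 with $r_t=r_{t,1}$, $h_t=s_t$ and $V=8\Gamma$. Each round outside $I$ costs at most $\operatorname{osc}(f)$. This proves (3), and also
$$\mathbb E\big[R_T^{(B)}\mathbf 1_{\mathcal E}\big]\le2M(1+\log_2W)+C\ell_T^2\Lambda\Gamma.$$

For all $x,y$ we have $M\ge\mathbb E\max\{f(x),f(y)\}=\sqrt{\operatorname{Var}(f(x)-f(y))/(2\pi)}$. The variance of a Gaussian maximum is at most the largest individual variance. Applied to $\operatorname{osc}(f)=\max_{x,y}(f(x)-f(y))$, this gives $\mathbb E\operatorname{osc}(f)^2\le(4+2\pi)M^2$. For $\delta=(2T)^{-2}$, Cauchy–Schwarz yields
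$$\mathbb E\big[R_T^{(B)}\mathbf 1_{\mathcal E^c}\big]\le TM\sqrt{(4+2\pi)\delta}\le2M.$$
For this $\delta$ we also have $\ell_T\le5\log(2TB)$, which proves (4).

For the variant in Remark 3.4, use $I=\{2,\dots,T\}$ and $V=2W^2\Gamma$. This is justified by Lemma A.3(a), or by (5) if $B=1$. ∎

### A.4 Proof of Theorem 3.5

By (6), with probability at least $1-2\delta$ the hypothesis holds and $\Delta>\delta/(2\Lambda)$. Then $r_{t,1}\le\eta s_t$ and $r_{t,1}\le r_{t,1}^2/\Delta\le\eta^2s_t^2/\Delta$. Consequently, $\sum_{t\in I}s_t^2\le V$ implies $\sum_{t\in I}r_{t,1}\le\Psi(V)$. Each round outside $I$ costs at most $\eta$, since $s_t\le1$.

For the first bound, take $I=\{2,\dots,T\}$ and use Lemma A.3(a).

For the second, take $I=\{t\le T:Bs_t^2\le\sigma^2\}$. By Lemma A.3(c), at most $2\gamma_{TB}/\log2\le3\gamma_{TB}$ rounds lie outside $I$. Since $u\log2\le\log(1+u)$ on $[0,1]$, the same lemma gives
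$$\sum_{t\in I}s_t^2\le\frac{2\sigma^2\gamma_{TB}}{B\log2}\le2\Gamma,$$
where the last step uses $\log(1+\sigma^{-2})\le\sigma^{-2}$. ∎

### A.5 Proof of Theorem 3.8

For $\alpha>0$, let $p_x=e^{\alpha f(x)}/\sum_ye^{\alpha f(y)}$ and $G=\frac\alpha2\sum_{x\ne y}p_xp_y$, where pairs are ordered. We have $\partial p_x/\partial f(y)=\alpha p_x(\mathbf 1\{x=y\}-p_y)$. Gaussian integration by parts, conditionally on $\mathcal D_t$, therefore gives
$$\mathbb E\sum_xp_x\,(f(x)-\mu_t(x))=\frac\alpha2\,\mathbb E\sum_{x\ne y}p_xp_y\operatorname{Var}(f(x)-f(y)\mid\mathcal D_t).\tag{10}$$
At $t=0$, the left side is at most $M$ and the right side is at least $\kappa\,\mathbb EG$. Thus $\mathbb EG\le\Lambda/2$.

For $t\ge1$, we use $\sum_xp_xf(x)\ge f(x^*)-\alpha^{-1}\log|\mathcal X|$. We also use $\sum_xp_x\mu_t(x)\le\mu_t(x_{t+1,1})$, whose mean is $\mathbb Ef(x_{t+1,1})$. Then (10) gives
$$\mathbb E\,r_{t+1,1}\le\alpha^{-1}\log|\mathcal X|+4\,\mathbb E\big[G\max_x\sigma_t^2(x)\big].$$
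The variable $G$ does not depend on $t$, and Lemma A.3(a) holds on every run. Summing,
$$\sum_{t=2}^T\mathbb E\,r_{t,1}\le T\alpha^{-1}\log|\mathcal X|+8W^2\Gamma\,\mathbb EG\le T\alpha^{-1}\log|\mathcal X|+4W^2\Lambda\Gamma.$$
Let $\alpha\to\infty$ and add $\mathbb E\,r_{1,1}=M$. ∎

### A.6 Proof of Theorem 3.11

(a) The sets $U_t=\{x:a_t(x)\ge\theta_t\}$ decrease with $t$. Work on $\mathcal E$. By (E2) at the points $z_i$ and by (E1), we have $\theta_t\le f(x^*)\le a_t(x^*)$. So $U_t$ contains $x^*$ and the whole batch of round $t$. With $h_t=\max_{x\in U_t}\sigma_{t-1}(x)$,
$$f(x^*)\le\mu_{t-1}(x^*)+c_t(h_t)\le\theta_t+\psi_t(h_t),$$
$$f(x_{t,b})\ge\mu_{t-1}(x_{t,b})-\sqrt{2\ell_t}\,h_t\ge a_t(x_{t,b})-\psi_t(h_t)\ge\theta_t-\psi_t(h_t).$$
Hence $\max_br_{t,b}\le2\psi_t(h_t)$.

For $b\ge2$, the point $x_{t,b}$ maximizes $\sigma_{t-1,b}$ over $U_t\supset U_{t+1}$, so $h_{t+1}\le\sigma_{t-1,b}(x_{t,b})$. Averaging over $b$ and using (5) gives $\sum_{t=2}^Th_t^2\le2\Gamma$. Apply Lemma A.5 with $I=\{2,\dots,T\}$ and $r_t=\max_br_{t,b}$, and conclude as in A.3.

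(b) Let $\lambda_{\min}>0$ be the least eigenvalue of $K(\mathcal X,\mathcal X)$. If each $x$ has been selected $n_x$ times, the posterior precision matrix is $K(\mathcal X,\mathcal X)^{-1}+\sigma^{-2}\operatorname{diag}(n_x)$. So the variance at $x$ lies between $(\lambda_{\min}^{-1}+n_x/\sigma^2)^{-1}$ and $\sigma^2/n_x$.

In $T$ rounds, some point is selected $k\ge T(B-1)/|\mathcal X|$ times in positions $b\ge2$. Take $T$ large enough that $k\ge2$. At the last such selection, rule (1) shows that every point has variance at most $W^2\sigma^2/(k-1)$. Therefore
$$n_x\ge\frac{k-1}{W^2}-\frac{\sigma^2}{\lambda_{\min}}\quad\text{for every }x.$$
This applies to the minimizer of $f$, and each of its evaluations costs $\operatorname{osc}(f)>0$. ∎

## B Lower Bounds

### B.1 Proof of Proposition 3.6

Let $\mathcal X=[T]$, $B=T^2$ and $\sigma=1$. The sequence $\beta_t$ is strictly increasing, with $\beta_1\ge2\log T$ and $\beta_T\le\beta_1+12\log T\le7\beta_1$. Let the values $f(j)$ be independent with variances $v_j=\beta_1/\beta_j\in[1/7,1]$. Then $\kappa\ge2/7$ and $\gamma_{TB}\le\frac T2\log(1+B)$, so $\Gamma=O(\log T/T)$. Set $w(a)=T$ for $a\ge\sqrt{\beta_1}$, and $w(a)=1$ otherwise.

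Let $\hat\mu_j$ be the posterior mean of $f(j)$ from $B$ evaluations at $j$ that use the noise variables of round $j$. It is centered Gaussian with variance at most one. Put $z=\sqrt{\beta_1}(1-\sqrt7/T)$, so that $z^2/2\ge\log T-o(1)$. The event $\max_j\hat\mu_j<z$ fails with probability at most $Te^{-z^2/2}/z\to0$.

On this event, we show by induction that batch $t$ consists of $B$ copies of $t$. Suppose that this holds for the earlier rounds. In round $t$:

- Point $t$ has acquisition value $\sqrt{\beta_tv_t}=\sqrt{\beta_1}$.
- Each $j>t$ has a smaller value, and variance $v_j<v_t$.
- Each $j<t$ has value at most $\hat\mu_j+\sqrt{\beta_T/B}<\sqrt{\beta_1}$, and variance at most $1/B<v_t$.

So point $t$ is chosen first, and it alone has weight $T$. After $b-1$ selections, its squared score in (1) is $T^2v_t/(1+(b-1)v_t)\ge v_t$. This exceeds every other squared score, which completes the induction.

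Consequently $R_T^{(B)}=T\max_jf(j)-\sum_jf(j)$. With probability tending to one, $\max_jf(j)\ge\sqrt{(\log T)/7}$ and $|\sum_jf(j)|\le T$. ∎

### B.2 Proof of Theorem 3.9

By Hoeffding's inequality, a Hamming ball of radius $d/4$ covers at most a fraction $e^{-d/8}$ of $\{\pm1\}^d$. A maximal subset $\mathcal X$ with pairwise distances above $d/4$ therefore has $|\mathcal X|\ge e^{d/8}$. Put $\phi(x)=\sqrt{v/d}\,x$ and $f(x)=\langle\xi,\phi(x)\rangle$, with $\xi\sim\mathcal N(0,I_d)$. Then $K(x,x)=v$ and $v\le\kappa\le4v$. Sudakov's minoration, $M\ge c\sqrt{\kappa\log|\mathcal X|}$, gives $M\ge c_1\sqrt{vd}$ for a universal $c_1\in(0,1]$.

After $n=(t-1)B$ evaluations by any algorithm, the posterior covariance of $\xi$ is $(I+A)^{-1}$, where $A\succeq0$ has trace $nv/\sigma^2$. The posterior mean $\hat\xi$ thus satisfies
$$\mathbb E\|\hat\xi\|^2=\mathbb E\operatorname{tr}\big(I-(I+A)^{-1}\big)\le nv/\sigma^2.$$
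Given the past and the chosen batch, the $B$ posterior errors in round $t$ are centered Gaussian with variance at most $v$. Hence
$$\mathbb E\max_bf(x_{t,b})\le v\sqrt n/\sigma+\sqrt{2v\log B}.$$
Let $c_2=c_1^2/32$. If $\log B\le c_2d$ and $n\le c_2d\sigma^2/v$, the right side is at most $M/2$. Since $d\sigma^2/(vB)=T/y$, counting these rounds gives
$$\mathbb ER_T^{(B)}\ge\frac M2\max\big\{1,\ c_2\min(T,T/y)\big\}.\tag{11}$$

The kernel has rank at most $d$, so $\gamma_{TB}\le\frac d2\log(1+y)$. For $\sigma\ge1$ we have $\Gamma\le3\sigma^2\gamma_{TB}/B$. With $\Lambda\le2M/v$, this yields
$$\Lambda\Gamma\le3M\,\frac Ty\log(1+y)\le6M\min(T,T/y)\log(2+y).$$
Comparing with (11) proves the theorem. ∎
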